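# Empirical Risk Minimization with Nonconvex $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is studied for lower semicontinuous functions $f$, which need not be convex, and for arbitrary reference measures $Q$. A condition on the pair $(f,Q)$, called compatibility, is shown to be necessary and sufficient for the duality gap to vanish for every empirical risk function. For compatible pairs, all solutions are described, and their existence is decided by one integral. Under a nonconvex analogue of strict convexity, the compatible pairs are classified. The problem with an $f$-divergence constraint is also solved, under a stronger condition that is likewise shown to be sharp. For incompatible pairs and smooth $f$, the duality gap is at most quadratic in the mass of the largest atom of $Q$, and this order is attained.

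## I. Introduction

A randomized learning algorithm can be obtained by minimizing the expected empirical risk plus an $f$-divergence with respect to a reference measure $Q$. Daunas, Esnaola, Perlaza, and Poor [1, Theorem 1] solve this problem when $f$ is strictly convex and differentiable and a normalizing constant yielding a positive density is assumed to exist. They also show that their solution minimizes the expected empirical risk over a divergence ball.

The convex theory extends further. The dual objective is the optimized certainty equivalent of [2]. For strictly convex and differentiable $f$, Csiszár and Breuer [3] allow densities that vanish or fail to normalize. They show that the constrained problem is solvable either for all radii or up to a critical radius. Westerhout and Nguyen [4] characterize the minimizers for every convex $f$ that is finite on $(0,\infty)$, even for losses unbounded below. They give exact existence conditions for several standard divergences, and sufficient conditions in general.

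Without convexity, a multiplier rule is known on atomless spaces from the work of Aumann and Perles [5]; see also [6]. It is also classical for allocating integer amounts under separable convex costs [7]. For other separable problems with finitely many variables, Aubin and Ekeland [8] bound the duality gap, and Dey and Xu [9] improve the order of that bound under smoothness.

### A. Motivation

In [1], the existence of solutions outside the hypotheses of its Theorem 1 is posed as an open problem, and nonconvex divergences are proposed for further study. The results above identify three separate reasons for a multiplier rule to hold: convexity, absence of atoms, and integrality. They do not determine whether there are others. Nor do they decide whether the rule holds for a given nonconvex $f$ and a given countable or spike-and-slab prior.

### B. Contributions

Theorem 1 determines exactly the pairs $(f,Q)$ for which strong duality holds for every empirical risk. For all these pairs, it gives the set of solutions and a necessary and sufficient condition for existence. None of the three assumptions of [1, Theorem 1] is retained, and neither is convexity.

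Theorem 2 shows that, under a strictness condition on $f$, the three reasons above are the only ones unless $Q$ is concentrated on two points. Theorem 3 treats the constrained problem. In contrast with [3], the set of solvable radii can be disconnected. Theorem 4 covers the remaining pairs.

For convex $f$, the description of the solutions is that of [4]. For atomless $Q$, it is a multiplier rule of the kind in [5]. The new parts are the exact conditions on $(f,Q)$, their classification, and the existence criteria in this generality. The proofs use the fractional knapsack construction of [10] and, as in [5], Lyapunov's convexity theorem.

## II. Preliminaries

### A. Notation

Let $Q$ be a Borel probability measure on $\mathcal M\subseteq\mathbb R^d$. An *atom* is a point of positive mass. A *density* is a measurable function $u\ge0$ with $\int u\,dQ=1$, and it is identified with the measure $P$ such that $dP/dQ=u$. Relations between functions on $\mathcal M$ hold $Q$-almost everywhere, and $0\cdot\infty=0$.

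**Definition 1.** A *generator* is a lower semicontinuous function $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$ that is finite at some point on each side of $1$. The divergence of a density $u$ is $\mathsf D_f(u)=\int f(u)\,dQ$.

Let $f^*(v)=\sup_{x\ge0}(xv-f(x))$, and let $\bar f=f^{**}$ be the convex envelope of $f$. Let $\mathcal I$ be the closure of $\{\bar f<\infty\}$, and let $\underline u=\min\mathcal I<1$. The contact set and the gap set are
$$\mathcal C=\{x: f(x)=\bar f(x)<\infty\},\qquad \mathcal G=\{x:\bar f(x)<f(x)\}.$$
The set $\mathcal E$ of *extreme points* consists of the points of $\mathcal I$ that lie in no open interval on which $\bar f$ is finite and affine. Define also
$$c=\liminf_{x\to\infty}\frac{f(x)}x,\qquad b=\sup\mathcal C,\qquad \mathcal S(v)=\operatorname*{arg\,min}_{x\ge0}\,\big(f(x)-xv\big).$$
For $v<c$, the set $\mathcal S(v)$ is nonempty and compact. Its least and greatest elements are denoted by $s_-(v)$ and $s_+(v)$. If $c<\infty$, set $s_+(c)=b$.

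### B. The Learning Problem

A dataset $\boldsymbol z=((x_i,y_i))_{i\le n}$, a predictor $h$, and a nonnegative loss $\ell$ determine the empirical risk and its expectation,
$$\mathsf L(\theta)=\frac1n\sum_{i=1}^n\ell(h(\theta,x_i),y_i),\qquad \mathsf R(u)=\int\mathsf L u\,dQ.$$
Every measurable $\mathsf L:\mathcal M\to[0,\infty)$ arises in this way: take $n=1$, $y_1=0$, $h(\theta,x)=\mathsf L(\theta)$, and the absolute loss. Throughout, some density is assumed to have finite $\mathsf R$ and finite $\mathsf D_f$. This holds whenever $\int\mathsf L\,dQ<\infty$. Let
$$\delta=\operatorname{ess\,inf}\mathsf L,\qquad \mathcal M^\star=\{\mathsf L=\delta\},\qquad p=Q(\mathcal M^\star).$$

## III. The ERM-$f$DR Primal and Dual Problems

### A. The Problems and Their Solution

For $\lambda>0$ and $\eta>0$, the regularized and constrained problems are
$$V(\lambda)=\inf_u\ \mathsf R(u)+\lambda\mathsf D_f(u),\tag{1}$$
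$$U(\eta)=\inf_u\ \{\mathsf R(u):\mathsf D_f(u)\le\eta\},\tag{2}$$
where $u$ ranges over densities. The dual objective of (1) is
$$\Psi_\lambda(\beta)=-\beta-\lambda\int f^*(v_\beta)\,dQ,\qquad v_\beta=-\frac{\beta+\mathsf L}{\lambda}.$$
By Lemma 2 in Appendix A, it has a largest maximizer $N=N_{Q,\boldsymbol z}(\lambda)$. This extends the normalization function of [1] to every $\lambda>0$. The *duality gap* is $V(\lambda)-\Psi_\lambda(N)\ge0$.

The key question is which values a density can be forced to take at one atom when all its other values are extreme points. For an atom $\theta_0$ of mass $q$ and a set $\mathcal A\subseteq[0,\infty)$, let
$$\mathcal W_{\mathcal A}(\theta_0)=\left\{\frac1q\Big(1-\int_{\mathcal M\setminus\{\theta_0\}}e\,dQ\Big):\ e\text{ is integrable with values in }\mathcal A\right\}.$$

**Definition 2.** The pair $(f,Q)$ is *compatible* if $\mathcal W_{\mathcal E}(\theta_0)\cap\mathcal G=\emptyset$ for every atom $\theta_0$. It is *strongly compatible* if $\mathcal W_{\mathcal I}(\theta_0)\cap\mathcal G=\emptyset$ for every atom $\theta_0$.

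Neither condition involves the dataset or $\lambda$. Both hold if $f$ is convex, and both hold if $Q$ is atomless. Existence is governed by the nondecreasing function
$$\Phi(\lambda)=\int s_+\Big(c-\frac{\mathsf L-\delta}{\lambda}\Big)\,dQ,$$
with the convention $\Phi\equiv\infty$ when $c=\infty$.

**Theorem 1.** *The duality gap is zero for every $\mathsf L$ and every $\lambda>0$ if and only if $(f,Q)$ is compatible. For a compatible pair, the following hold.*

1. *The solutions to (1) are exactly the densities $u$ that satisfy*
$$u(\theta)\in\mathcal S\Big(-\frac{N+\mathsf L(\theta)}{\lambda}\Big).\tag{3}$$
2. *A solution exists if and only if $\Phi(\lambda)\ge1$.*
3. *Suppose that a solution exists and that $v_N<c$; the latter is automatic if $c=\infty$ or $p=0$. The solution is unique if and only if $\int s_-(v_N)\,dQ=1$, or $\int s_+(v_N)\,dQ=1$, or the set $\{s_-(v_N)<s_+(v_N)\}$ is a single atom up to a null set.*

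*For an incompatible pair and any $\lambda>0$, there is an $\mathsf L$ with finitely many values for which the gap is positive. For this $\mathsf L$, no density satisfies (3), whichever real number replaces $N$.*

*Proof:* See Appendix B. ∎

The functions $s_-$ and $s_+$ differ at only countably many points. Hence, if all level sets of $\mathsf L$ are null, then for every generator there is at most one solution, namely $s_+(v_N)$.

Under the assumptions of [1, Theorem 1], the gap set is empty and (3) becomes $u=\dot f^{-1}(v_N)$. Moreover, if $u$ solves (1) and $\mathsf D_f(u)=\eta$, then any density feasible for (2) with risk at most $\mathsf R(u)$ also solves (1), as observed in [11]. A unique solution to (1) is therefore the unique solution to (2). Both parts of [1, Theorem 1] follow.

### B. Examples

*1) Hellinger divergence:* For $f(x)=(1-\sqrt x)^2$, one has $\Phi(\lambda)=\lambda^2\int(\mathsf L-\delta)^{-2}dQ$. If $Q$ is uniform on the unit ball of $\mathbb R^d$, with $d\ge5$, and $\mathsf L(\theta)=\|\theta\|^2$, a solution exists exactly when $\lambda\ge\sqrt{1-4/d}$. Thus, contrary to a remark in [1, Section IV-A], not every $\lambda$ is admissible for this divergence.

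*2) Total variation:* For $f(x)=|x-1|$, a solution exists if and only if $p>0$ or $\mathsf L\le\delta+2\lambda$.

*3) A nonconvex generator:* Let $Q$ be atomless and
$$f(x)=|x-1|+\sqrt{(x-2)_+}.\tag{4}$$
Here $\bar f(x)=|x-1|$ and $b=2$. A solution exists if and only if $2p+Q(\delta<\mathsf L\le\delta+2\lambda)\ge1$. The optimal value is that of total variation, but the existence criterion is different.

## IV. Analysis of Compatible Pairs

Call a generator *strict* if $\mathcal E$ is unbounded and $\mathcal E\cup\mathcal G=[0,\infty)$. Equivalently, $\bar f$ is finite on $(0,\infty)$ and affine on no half-line, and $f>\bar f$ inside every interval on which $\bar f$ is affine. A convex generator that is finite on $(0,\infty)$ is strict exactly when it is strictly convex.

**Theorem 2.** *Let $f$ be strict, and suppose that $Q$ is not a point mass. Then $(f,Q)$ is compatible if and only if one of the following holds.*

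1. *For every atom, of mass $q$ say, $f=\bar f$ on $[0,1/q]$.*
2. *The measure $Q$ is uniform on $m$ points, and $\mathcal E\cap[0,m]=\frac1k\mathbb Z\cap[0,m]$ for some integer $k\ge1$.*
3. *The measure $Q$ consists of two atoms, of masses $q_1$ and $q_2$, and $x\mapsto1-x$ maps $q_1\mathcal E\cap[0,1]$ onto $q_2\mathcal E\cap[0,1]$.*

*Proof:* See Appendix C. ∎

In the second case, $\bar f$ has a corner at $1$, so $f$ is not differentiable there. For a differentiable strict generator and a measure not concentrated on two points, only the first case remains. If $Q$ has infinitely many atoms, a strict generator is compatible with $Q$ only if it is convex.

**Example 1.** Let $f(x)=(x-1)^2+|\sin\pi x|$. Since $\sin\pi t>t(1-t)$ on $(0,1)$, the envelope $\bar f$ is the linear interpolation of $f$ at the integers, and $f$ is strict with $\mathcal E=\{0,1,2,\dots\}$. Strong duality therefore holds for all $\mathsf L$ exactly when $Q$ is atomless or uniform on a finite set.

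## V. Equivalence with the Constrained Problem

In this section, $\int\mathsf L\,dQ<\infty$. The function $V$ is concave. Let $\eta_0=V'(0+)\in[0,\infty]$, and let
$$\eta^\star=\sup\{\mathsf D_f(u):u\text{ solves (1) for some }\lambda>0\},\qquad\sup\emptyset=0.$$
The divergence of a solution at $\lambda$ is a supergradient of $V$ at $\lambda$, so $\eta^\star\le\eta_0$. For a compatible pair, Theorem 1 then locates $\eta^\star$ in terms of $\lambda^\star=\inf\{\lambda>0:\Phi(\lambda)\ge1\}$. It equals $\eta_0$ if $\lambda^\star=0$ and $0$ if $\lambda^\star=\infty$. Otherwise, it lies between the one-sided derivatives of $V$ at $\lambda^\star$.

**Theorem 3.** *If $(f,Q)$ is strongly compatible, then for every $\mathsf L$ and every $\eta>0$,*
$$U(\eta)=\sup_{\lambda>0,\ \beta\in\mathbb R}\big(\Psi_\lambda(\beta)-\lambda\eta\big),\tag{5}$$
*and the following hold.*

1. *For $\eta<\eta_0$, the solutions to (2) are exactly the densities with divergence $\eta$ that solve (1) for some $\lambda>0$. They exist if $\eta<\eta^\star$, and they do not exist if $\eta>\eta^\star$.*
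2. *For $\eta=\eta_0$, a solution exists if and only if $c=\infty$ or $(1-p)\underline u+pb\ge1$.*
3. *For $\eta>\eta_0$, a solution exists if and only if $c=\infty$ or $p>0$.*

*Conversely, if $f$ vanishes only at $1$ and (5) holds for all two-valued $\mathsf L$ and all $\eta>0$, then $(f,Q)$ is strongly compatible.*

*Proof:* See Appendix D. ∎

The two problems thus require different conditions. In Example 1, with $Q$ uniform on $m\ge2$ points, problem (1) never has a duality gap, whereas (2) sometimes does.

**Example 2.** Take $f$ as in (4), $Q$ atomless, and $\mathsf L$ with values in $\{0,1\}$ and $p=1/4$. Then $V(\lambda)=\frac34\min\{2\lambda,1\}$, $\lambda^\star=1/2$, and $\eta_0=3/2$. The solutions at $\lambda^\star$ are the densities with values in $[1,2]$ on $\mathcal M^\star$ and in $[0,1]$ elsewhere, so $\eta^\star=1/2$. Problem (2) is solvable exactly for $\eta\in(0,\frac12]\cup(\frac32,\infty)$.

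## VI. Properties of Incompatible Pairs

The next theorem holds for every pair. Its first bound refines the estimate in [8] for problem (1), since only the values in $\mathcal W_{\mathcal E}$ contribute. Its second bound is an explicit counterpart of the improvement in [9], valid for arbitrary $Q$ and uniformly in $\mathsf L$. Let $f_J(x)=(x-1)\log x$.

**Theorem 4.** *For every generator $f$ and every $Q$, the following hold.*

1. *If $c=\infty$, problems (1) and (2) have solutions.*
2. *The duality gap is at most $\lambda\rho$, where $\rho$ is the supremum of $Q(\{\theta_0\})(f(w)-\bar f(w))$ over atoms $\theta_0$ and $w\in\mathcal W_{\mathcal E}(\theta_0)\cap\mathcal G$, with $\sup\emptyset=0$.*
3. *Suppose that $Kf_J-f$ is finite and convex on $(0,\infty)$ for some $K\ge0$. Suppose also that the components of $\mathcal G$ have length at most $\Delta$, that all atoms have mass at most $q$, and that $\kappa=q\Delta/2<1$. Then the duality gap is at most $\lambda K\kappa^2/(1-\kappa)$.*

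*Proof:* See Appendix E. ∎

In particular, when $c=\infty$, formula (3) describes the solutions for every $\mathsf L$ if and only if the pair is compatible. The smoothness hypothesis in part 3 holds if $x^2\ddot f(x)\le K(1+x)$, and it is preserved under finite minima. The next example shows that the bound is asymptotically sharp within a factor of two.

**Example 3.** Let $f_0(x)=x\log x-x+1$ and $f(x)=\min\{f_0(x),\,f_0(x)-x\log2+2\}$. Then $f^*(v)=\max\{e^v-1,\,2e^v-3\}$, $\mathcal G=(2,4)$, and $K=1$. Let $Q$ be uniform on $1/q\ge4$ points, and let $\lambda=1$ and $y=(1-3q)/(1-q)$. Set $\mathsf L=0$ at one point $\theta_0$ and $\mathsf L=\log(2/y)$ elsewhere.

For $\beta=-\log2$, the density equal to $3$ at $\theta_0$ and to $y$ elsewhere lies in $\partial f^*(v_\beta)$. By Lemma 2, the dual optimum is $\Psi_1(\beta)=\log2+q$. If $\mathcal B$ is the set on which the second branch of $f$ is used, the Gibbs variational formula gives
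$$V(1)=\log2+\min_{\mathcal B}\Big(2Q(\mathcal B)-\log\Big(1-q+\int_{\mathcal B}e^{v_\beta}dQ\Big)\Big).$$
Adding a point other than $\theta_0$ to $\mathcal B$ costs $2q$ and saves at most $qy/(1-q)<2q$. Of the two remaining choices, $\mathcal B=\{\theta_0\}$ is better than $\mathcal B=\emptyset$. The gap is therefore $q-\log(1+q)\sim q^2/2$, while the bound is $q^2/(1-q)$.

For incompatible pairs with $c<\infty$, deciding existence is NP-hard, even for a fixed generator.

**Example 4.** Let $f(x)=\min\{1,|x-1|,|x-2|\}$ and $\lambda=1$. Given positive integers $w_1,\dots,w_k,t$, put $T=\sum_iw_i+t+\frac12$. Let $Q$ have atoms of masses $w_i/T$ and an atomless part of mass $1/(2T)$, all with $\mathsf L=0$. Let it also have an atom $\theta_0$ of mass $t/T$, with $\mathsf L(\theta_0)=2$.

Since $2x+f(x)\ge1$, with equality only at $0$, the optimal value is at least $t/T$. This value is approached by moving the mass of $\theta_0$ to a small subset of the atomless part. It is attained exactly when some density vanishes at $\theta_0$ and has values in $\{1,2\}$ elsewhere. That happens exactly when some of the $w_i$ sum to $t$, which is an NP-complete question [12].

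## VII. Conclusions

The solution formula of [1] has been extended to the largest class of pairs $(f,Q)$ for which strong duality holds for every empirical risk. On this class, which includes every convex generator, existence is equivalent to $\Phi(\lambda)\ge1$. The constrained problem has been treated under the corresponding sharp condition. No existence criterion is given for incompatible pairs with $c<\infty$, where Example 4 rules out an efficiently checkable one unless $\mathrm P=\mathrm{NP}$.

## Appendix A: Preliminaries

The function $f^*$ is convex, nondecreasing, and left-continuous. It is finite on $(-\infty,c)$ and infinite on $(c,\infty)$. Where it is finite, put
$$\gamma(v,x)=f(x)+f^*(v)-xv,\qquad\bar\gamma(v,x)=\bar f(x)+f^*(v)-xv.$$
Then $\gamma\ge\bar\gamma\ge0$. The zero sets of $\gamma(v,\cdot)$ and $\bar\gamma(v,\cdot)$ are $\mathcal S(v)$ and $\partial f^*(v)$, respectively [13, Section 23]. Hence $\mathcal S(v)=\mathcal C\cap\partial f^*(v)$, and $\bar f$ is affine on each interval $\partial f^*(v)$. These intervals lie in $\mathcal I$ and cover its interior.

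If $c<\infty$, put $a=s_-(c)=\lim_{v\uparrow c}s_+(v)$. Then $\partial f^*(c)=[a,\infty)$, which is empty if $a=\infty$. Moreover, $\bar f(x)-cx=\sup_{v\le c}(x(v-c)-f^*(v))$ is nonincreasing in $x$.

**Lemma 1.** *Let $\mathcal X$ be the set of values of $(f^*)'$ at its points of differentiability.*

1. *The set $\mathcal E$ is the closure of $\mathcal X$, and it is disjoint from $\mathcal G$.*
2. *The finite endpoints of $\partial f^*(v)$ lie in $\mathcal E\cap\mathcal S(v)$. Thus $\partial f^*(v)=[s_-(v),s_+(v)]$ for $v<c$. If $c$ and $a$ are finite, then $\sup\mathcal S(c)=b$.*
3. *The set $\mathcal G$ is open, $\bar f$ is affine on its components, and their finite endpoints lie in $\mathcal C$. An unbounded component can only be $(b,\infty)$, with slope $c<\infty$.*

*Proof:* A point near which $\bar f$ is affine belongs to only one interval $\partial f^*(v)$, and this interval is not a singleton. Hence $\mathcal X$ lies in the closed set $\mathcal E$. Conversely, every point of $\mathcal E$ is an endpoint of $\mathcal I$ or of some $\partial f^*(v)$. All such finite endpoints are limits of the monotone function $(f^*)'$. Thus $\mathcal E$ is the closure of $\mathcal X$ and contains these endpoints.

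Since $\mathcal S(v)\neq\emptyset$ for $v<c$, one has $\mathcal X\subseteq\mathcal C$. The function $\bar f$ is continuous on $\mathcal I$ as an extended-valued function, and $f$ is lower semicontinuous. Therefore $f\le\bar f$ on $\mathcal E$, which completes parts 1 and 2.

It follows that $\mathcal G$ lies in the interior of $\mathcal I$, where $f-\bar f$ is lower semicontinuous. So $\mathcal G$ is open, and $\bar f$ is locally affine on it. At a finite endpoint of a component, $\bar f$ is finite and equal to $f$. Finally, $\partial f^*(v)$ is unbounded only for $v=c$. ∎

Let $\beta_0=-\delta-\lambda c\in[-\infty,\infty)$.

**Lemma 2.** *If $\Psi_\lambda(\beta)>-\infty$, every density $u$ satisfies*
$$\mathsf R(u)+\lambda\mathsf D_f(u)=\Psi_\lambda(\beta)+\lambda\int\gamma(v_\beta,u)\,dQ,\tag{6}$$
*and the same holds with $\bar f$ and $\bar\gamma$. If some density lies in $\partial f^*(v_\beta)$, then $\beta$ maximizes $\Psi_\lambda$. A largest maximizer $N\ge\beta_0$ always exists, and*
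$$\int s_-(v_N)\,dQ\le1,\qquad\text{while}\qquad\int s_+(v_N)\,dQ\ge1\ \text{ if }N>\beta_0.\tag{7}$$

*Proof:* A density $u_0$ with finite objective gives the integrable lower bound $f^*(v_\beta)\ge u_0v_\beta-f(u_0)$, so $\Psi_\lambda<\infty$. Identity (6) follows by integrating the definition of $\gamma$. If a density $u$ lies in $\partial f^*(v_\beta)$, then $f^*(v_\beta)\le-\beta u/\lambda$, so $\Psi_\lambda(\beta)$ is finite. The version of (6) for $\bar f$ then gives $\Psi_\lambda(\beta)=\mathsf R(u)+\lambda\mathsf D_{\bar f}(u)\ge\sup\Psi_\lambda$.

The concave function $\Psi_\lambda$ equals $-\infty$ below $\beta_0$. By monotone convergence, it is right-continuous at $\beta_0$ when $\beta_0$ is finite. For $\beta>\beta_0$, one has $v_\beta\le-(\beta+\delta)/\lambda<c$, so $\Psi_\lambda(\beta)$ is finite. By dominated convergence, its right and left derivatives there are $\int s_-(v_\beta)\,dQ-1$ and $\int s_+(v_\beta)\,dQ-1$.

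These derivatives tend to $\underline u-1<0$ as $\beta\to\infty$. If $c=\infty$, they tend to $\sup\mathcal I-1>0$ as $\beta\to-\infty$. Hence $N$ exists, and (7) holds if $N>\beta_0$. If $N=\beta_0$, then $\int s_+(v_\beta)\,dQ\le1$ for all $\beta>\beta_0$, and (7) follows by letting $\beta\downarrow\beta_0$. ∎

**Lemma 3.** *Let $0\le g_0\le g_1<\infty$ be measurable, with $\int g_0\,dQ\le1\le\int g_1\,dQ\le\infty$. There is a density $u\in[g_0,g_1]$ such that $u\in\{g_0,g_1\}$ outside at most one atom.*

*Proof:* Replacing $g_1$ by $g_0$ where $g_1-g_0$ exceeds a large constant, one may assume that $g_1$ is integrable. Let $d\nu=(g_1-g_0)\,dQ$ and $r=1-\int g_0\,dQ$. Choose a Borel injection $\phi:\mathbb R^d\to[0,1]$, and a number $t$ with $\nu(\phi<t)\le r\le\nu(\phi\le t)$. Put $u=g_1$ on $\{\phi<t\}$ and $u=g_0$ on $\{\phi>t\}$. At the remaining point, if any, choose the value that makes the total mass one. ∎

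**Lemma 4.** *If $\Phi(\lambda)\ge1$ or $p>0$, at least one of the following holds.*

*(A) Some density $u\in\partial f^*(v_N)$ has values in $\mathcal E$ outside at most one atom.*

*(B) The duality gap is zero and, if $\Phi(\lambda)\ge1$, some density satisfies (3).*

*Proof:* Let $g=s_+(v_N)$ where $v_N<c$, and $g=a$ where $v_N=c$. By (7), $g$ is finite. Both $g$ and $s_-(v_N)$ lie in $\mathcal E\cap\mathcal S(v_N)$. If $\int g\,dQ\ge1$, Lemma 3 gives (A).

Otherwise, let $r=1-\int g\,dQ>0$. By (7), $N=\beta_0$, so $v_N=c-(\mathsf L-\delta)/\lambda$. Also $p>0$, since $p=0$ would give $\Phi(\lambda)=\int g\,dQ<1$. If $\mathcal M^\star$ contains an atom, adding the mass $r$ there gives (A).

If $\mathcal M^\star$ contains no atom, take $x\ge a+r/p$, and raise $g$ from $a$ to $x$ on a subset of $\mathcal M^\star$ of measure $r/(x-a)$. By (6), the objective of this density is
$$\Psi_\lambda(N)+\lambda r\,\frac{\gamma(c,x)}{x-a}.$$
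The last term tends to zero along a sequence $x\to\infty$ with $f(x)/x\to c$. If $\Phi(\lambda)\ge1$, then $b\ge a+r/p$, so $x$ can be chosen in the closed set $\mathcal S(c)$. This gives (B). ∎

In case (A), every value of $u$ in $\mathcal E$ lies in $\mathcal S(v_N)$, by Lemma 1. If there is an exceptional atom $\theta_0$, then $w=u(\theta_0)\in\mathcal W_{\mathcal E}(\theta_0)$, and (6) gives
$$\mathsf R(u)+\lambda\mathsf D_f(u)-\Psi_\lambda(N)=\lambda Q(\{\theta_0\})\big(f(w)-\bar f(w)\big).\tag{8}$$
If there is none, the left-hand side is zero.

**Remark 1.** The quantities $V(\lambda)$, $U(\eta)$, and $\max\Psi_\lambda$ are nondecreasing in $\mathsf L$, and adding a constant to $\mathsf L$ adds it to them. Replacing $\mathsf L$ by $\max\{\mathsf L,\delta+\epsilon\}$ changes each by at most $\epsilon$ and makes $p$ positive. A bound on a duality gap that is uniform in $\mathsf L$ therefore needs to be proved only for $p>0$.

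**Lemma 5.** *Let $\mathcal M_0$ be the complement of the set of atoms. Let $u$ be a density with $\bar f(u)<\infty$, and let $\epsilon>0$. Some density $u'$ agrees with $u$ at the atoms and satisfies*
$$\mathsf R(u')=\mathsf R(u),\qquad\int_{\mathcal M_0}f(u')\,dQ\le\int_{\mathcal M_0}\bar f(u)\,dQ+\epsilon.$$
*If $u\le b$ or $c=\infty$, this also holds with $\epsilon=0$.*

*Proof:* Lyapunov's theorem is used in the following form [14]. If $Q$ is atomless on $\mathcal B$, $g:\mathcal B\to\mathbb R^k$ is integrable, and $\alpha:\mathcal B\to[0,1]$ is measurable, then $\int_{\mathcal A}g\,dQ=\int_{\mathcal B}\alpha g\,dQ$ for some measurable $\mathcal A\subseteq\mathcal B$.

Partition $\mathcal M_0\cap\{u\in\mathcal G\}$ into sets $\mathcal B_1,\mathcal B_2,\dots$, on each of which $\mathsf L$ and $u$ are bounded and $u$ lies in one component of $\mathcal G$. If this component is a bounded interval $(x_0,x_1)$, apply the theorem with $g=(1,\mathsf L)$ and $\alpha=(u-x_0)/(x_1-x_0)$. Put $u'=x_1$ on $\mathcal A$ and $u'=x_0$ on $\mathcal B_j\setminus\mathcal A$. The integrals of $u$, $\mathsf Lu$, and $\bar f(u)$ over $\mathcal B_j$ are preserved, and $f(u')=\bar f(u')$.

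If the component is $(b,\infty)$, do the same with $x_0=b$ and a large $x_1$. Since $Q(\mathcal A)\le1/(x_1-b)$, the extra cost is at most $(f(x_1)-\bar f(x_1))/(x_1-b)$. By the definition of $c$, this can be made smaller than $\epsilon2^{-j}$. Elsewhere, put $u'=u$. ∎

## Appendix B: Proof of Theorem 1

*Sufficiency.* Let the pair be compatible. In case (A) of Lemma 4, the right-hand side of (8) vanishes, so $u$ satisfies (3). Hence the gap is zero in both cases of that lemma, and by Remark 1 it is always zero. Part 1 now follows from (6).

If $\Phi(\lambda)\ge1$, Lemma 4 provides a solution. Conversely, suppose that $c<\infty$ and that $u$ is a solution. Since $N\ge\beta_0$,
$$u\le s_+(v_N)\le s_+\Big(c-\frac{\mathsf L-\delta}{\lambda}\Big),$$
and integration gives $\Phi(\lambda)\ge1$. This proves part 2.

Each condition in part 3 leaves at most one density between $s_-(v_N)$ and $s_+(v_N)$. Suppose that all three fail. Let $d\nu=(s_+(v_N)-s_-(v_N))\,dQ$ and $r=1-\int s_-(v_N)\,dQ$. Then $0<r<\nu(\mathcal M)$, and $\mathcal M$ splits into sets $\mathcal A$ and $\mathcal B$ of positive $\nu$-measure.

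Using Lemma 3, raise $s_-(v_N)$ toward $s_+(v_N)$ on $\mathcal A$, and continue on $\mathcal B$ only if $\nu(\mathcal A)<r$. The mass added on $\mathcal A$ is $\min\{r,\nu(\mathcal A)\}$. In the opposite order it is $(r-\nu(\mathcal B))_+$, which is strictly smaller. Both densities are as in case (A), so they are distinct solutions.

*Necessity.* Let $w\in\mathcal W_{\mathcal E}(\theta_0)\cap\mathcal G$ arise from a function $e$. The set $\mathcal G$ is open, and $\mathcal X$ is dense in $\mathcal E$. After approximating $e$ in $L^1(Q)$ and adjusting $w$, one may therefore assume that $e$ takes finitely many values, all in $\mathcal X$.

Choose a function $v$ with finitely many values such that $v(\theta_0)=\bar f'(w)$ and $\partial f^*(v(\theta))=\{e(\theta)\}$ for $\theta\ne\theta_0$. Put
$$\mathsf L=\lambda(\max v-v),\qquad\beta=-\lambda\max v,$$
so that $v_\beta=v$. The density equal to $w$ at $\theta_0$ and to $e$ elsewhere lies in $\partial f^*(v)$. By Lemma 2, $\beta$ maximizes $\Psi_\lambda$.

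Suppose that the gap is zero. By (6), there are densities $u_j$ with $\int\gamma(v,u_j)\,dQ\to0$. For $\theta\neq\theta_0$, the convex function $\bar\gamma(v(\theta),\cdot)$ vanishes only at $e(\theta)$, and only finitely many such functions occur. Hence, for every $\epsilon>0$, there is $\alpha>0$ such that
$$\gamma(v(\theta),x)\ge\alpha\big(|x-e(\theta)|-\epsilon\big)\qquad\text{for all }x\ge0,\ \theta\ne\theta_0.$$
Thus $u_j\to e$ in $L^1$ outside $\theta_0$, which forces $u_j(\theta_0)\to w$. Lower semicontinuity gives $\gamma(v(\theta_0),w)=0$, contradicting $w\in\mathcal G$.

The gap is therefore positive. By Lemma 2, a density in $\mathcal S(v_{\beta'})$ for any real $\beta'$ would make it zero, so no such density exists. ∎

## Appendix C: Proof of Theorem 2

For a strict generator, $0$ and $1$ belong to $\mathcal E$. Compatibility means that $\mathcal W_{\mathcal E}(\theta_0)\cap[0,\infty)\subseteq\mathcal E$ for each atom $\theta_0$.

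*Sufficiency.* Case 1 suffices because the elements of $\mathcal W_{\mathcal E}(\theta_0)$ are at most $1/q$. In case 2, if $w=m-\sum_je_j\ge0$ with $e_j\in\mathcal E$, then every $e_j$ lies in $\frac1k\mathbb Z\cap[0,m]$, and so does $w$. Case 3 restates compatibility for a measure on two points.

*Necessity.* Suppose first that $Q(\mathcal M_0)>0$. Take an atom $\theta_0$ of mass $q$ and any $w\in[0,1/q]$. Choose $x\in\mathcal E$ with $xQ(\mathcal M_0)\ge1$. Let $e=x$ on a subset of $\mathcal M_0$ of measure $(1-qw)/x$, and $e=0$ elsewhere. Then $w\in\mathcal W_{\mathcal E}(\theta_0)$, so case 1 holds.

It remains to treat purely atomic measures with at least three atoms, of masses $q_i$. The sets $\mathcal A_i=q_i\mathcal E\cap[0,1]$ are closed and contain $0$. Applying compatibility to functions $e$ that vanish outside two atoms gives, for distinct $i,j,l$,
$$x\in\mathcal A_j,\quad y\in\mathcal A_l,\quad x+y\le1\quad\Longrightarrow\quad1-x-y\in\mathcal A_i.\tag{9}$$
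Taking $y=0$ shows that $\mathcal A_i=1-\mathcal A_j$ whenever $i\ne j$. As there are at least three indices, all the $\mathcal A_i$ equal one set $\mathcal A=1-\mathcal A$. By (9) and this symmetry, $\mathcal A$ contains every sum and every difference of two of its elements that lies in $[0,1]$.

If $\mathcal A$ has arbitrarily small positive elements, it is dense in $[0,1]$. It then equals $[0,1]$, and case 1 holds. Otherwise, it has a least positive element $\alpha$, and division with remainder gives $\mathcal A=\alpha\mathbb Z\cap[0,1]$. For every $i$, the least positive element of $\mathcal E$ is $\alpha/q_i$. All the masses are therefore equal, say to $1/m$. Since $1\in\mathcal E$, one has $1/m=k\alpha$ for an integer $k$, which is case 2. ∎

## Appendix D: Proof of Theorem 3

Strong compatibility implies compatibility, so $V(\lambda)=\Psi_\lambda(N)$. It also implies that $f(u)=\bar f(u)$ at the atoms for every density $u$ with $\mathsf D_{\bar f}(u)<\infty$. Lemma 5 therefore yields $\mathsf D_f(u')\le\mathsf D_{\bar f}(u)+\epsilon$.

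*Step 1: A relaxed problem.* Let $\mathcal K$ be the set of measurable $u\ge0$ with $\int u\,dQ\le1$, where equality is required if $c=\infty$. On $\mathcal K$, define the convex functionals
$$\tilde{\mathsf R}(u)=\delta+\int(\mathsf L-\delta)u\,dQ,\qquad\tilde{\mathsf D}(u)=\int\bar f(u)\,dQ+c\Big(1-\int u\,dQ\Big).$$
Let $\tilde U(\eta)=\inf\{\tilde{\mathsf R}(u):\tilde{\mathsf D}(u)\le\eta\}$.

This infimum is attained. By Komlós's theorem [15], every $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. By convexity, there is thus a minimizing sequence that converges almost everywhere, to $\tilde u$ say. Fatou's lemma gives $\int\tilde u\,dQ\le1$ and $\tilde{\mathsf R}(\tilde u)\le\tilde U(\eta)$.

If $c=\infty$, then $\bar f$ is superlinear and the sequence is uniformly integrable. Hence $\tilde u$ is a density, and $\tilde{\mathsf D}(\tilde u)\le\eta$ by Fatou's lemma. If $c<\infty$, apply that lemma to $\bar f(x)-(c-\epsilon)x\ge-f^*(c-\epsilon)$. This gives $\tilde{\mathsf D}(\tilde u)\le\eta+\epsilon$ for every $\epsilon>0$.

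As in (6), every $u\in\mathcal K$ satisfies
$$\tilde{\mathsf R}(u)+\lambda\tilde{\mathsf D}(u)=V(\lambda)+\lambda\int\bar\gamma(v_N,u)\,dQ+(N-\beta_0)\Big(1-\int u\,dQ\Big).\tag{10}$$
The infimum of the left-hand side is at least $V(\lambda)$ by (10), and at most $V(\lambda)$ because $\bar f\le f$. Since $\tilde U$ is finite, convex, and nonincreasing on $[0,\infty)$, conjugation gives
$$\tilde U(\eta)=\sup_{\lambda>0}\big(V(\lambda)-\lambda\eta\big)\qquad\text{for }\eta>0.$$

*Step 2: Proof of (5).* Clearly $U\ge\tilde U$. For the reverse inequality, assume $p>0$, by Remark 1. Add the missing mass of $\tilde u$ on $\mathcal M^\star$. This preserves $\tilde{\mathsf R}$ and does not increase $\tilde{\mathsf D}$, because $\bar f(x)-cx$ is nonincreasing. If $u$ is the resulting density, apply Lemma 5 to $(1-t)u+t$ with $\epsilon=t\eta$. Letting $t\downarrow0$ gives $U(\eta)\le\tilde U(\eta)$.

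*Step 3: Part 1.* Let $\eta<\eta_0$. Since $V$ is bounded, $V(\lambda)-\lambda\eta$ attains its supremum at some $\lambda>0$. Any solution $u$ to (2) satisfies
$$V(\lambda)\le\mathsf R(u)+\lambda\mathsf D_f(u)\le U(\eta)+\lambda\eta=V(\lambda).$$
It therefore solves (1) and has divergence $\eta$. Conversely, any solution to (1) with divergence $\eta$ solves (2). In particular, no solution exists if $\eta>\eta^\star$.

Now let $\eta<\eta^\star$. Choose a solution $u_1$ to (1), at some $\lambda_1$, with $\mathsf D_f(u_1)>\eta$. Then $\Phi(\lambda_1)\ge1$, and monotonicity of the supergradients of $V$ gives $\lambda_1\le\lambda$. It suffices to find a density $u$ with
$$u\in\partial f^*(v_N),\qquad u\le b,\qquad\mathsf R(u)=U(\eta),\tag{11}$$
where $N$ corresponds to $\lambda$. Indeed, (10) then gives $\mathsf D_{\bar f}(u)=\eta$, and Lemma 5 applies with $\epsilon=0$.

By (10), $\tilde u\in\partial f^*(v_N)$ and $(N-\beta_0)(1-\int\tilde u\,dQ)=0$. If $N>\beta_0$, then $\tilde u$ satisfies (11). Suppose that $N=\beta_0$, and let $\mu=\int_{\{\mathsf L>\delta\}}\tilde u\,dQ$. Since $\tilde u\ge a$ on $\mathcal M^\star$, one has $\mu\le1-ap$.

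First let $\mu\ge1-bp$. If $p=0$, then $\tilde u$ satisfies (11). If $p>0$, it does so after being redefined on $\mathcal M^\star$ as the constant $(1-\mu)/p\in[a,b]$.

Next let $\mu<1-bp$. Then $\lambda=\lambda_1$. Indeed, $\lambda>\lambda_1$ would give
$$\tilde u\ge s_-(v_N)\ge s_+\Big(c-\frac{\mathsf L-\delta}{\lambda_1}\Big)\quad\text{on }\{\mathsf L>\delta\},$$
and hence $\mu\ge\Phi(\lambda_1)-bp\ge1-bp$.

Apply Lemma 3 with $g_1=s_+(v_N)$, and with $g_0$ equal to $b$ on $\mathcal M^\star$ and to $\tilde u$ elsewhere. The resulting density $u_2$ satisfies the first two conditions in (11), and $\mathsf R(u_2)\ge U(\eta)$. Its risk is finite, because $u_2$ is bounded on $\{\mathsf L\ge\delta+1\}$. By Theorem 1, $u_1$ satisfies the same two conditions, and $\mathsf R(u_1)=V(\lambda)-\lambda\mathsf D_f(u_1)<U(\eta)$. A convex combination of $u_1$ and $u_2$ therefore satisfies (11).

*Step 4: Parts 2 and 3.* If $c=\infty$, Lemma 5 turns $\tilde u$ into a solution. Let $c<\infty$ and $\eta\ge\eta_0$. Finiteness of $\tilde{\mathsf D}(u)$ forces $u\ge\underline u$, and every constant in $(\underline u,1]$ has finite $\tilde{\mathsf D}$. Hence
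$$U(\eta)=V(0+)=\inf\tilde U=\delta+\underline u\int(\mathsf L-\delta)\,dQ.$$
In both (2) and its relaxation, a feasible function is thus optimal exactly when it equals $\underline u$ outside $\mathcal M^\star$. If $p=0$, no density has this property.

Let $p>0$, and let $u^\circ$ be the density equal to $\underline u$ outside $\mathcal M^\star$ and to $y=(1-(1-p)\underline u)/p$ on $\mathcal M^\star$. By Jensen's inequality and the monotonicity of $\bar f(x)-cx$, it minimizes $\tilde{\mathsf D}$ among the elements of $\mathcal K$ that equal $\underline u$ outside $\mathcal M^\star$. For $\eta'>0$, Step 1 shows that $\tilde U(\eta')$ is attained, and that it equals $V(0+)$ exactly when $\eta'\ge\eta_0$. Therefore $\mathsf D_{\bar f}(u^\circ)=\eta_0$.

Lemma 5 now gives a solution if $\eta>\eta_0$, or if $\eta=\eta_0$ and $y\le b$. If $y>b$, every density equal to $\underline u$ outside $\mathcal M^\star$ takes values in $(b,\infty)\subseteq\mathcal G$ on a set of positive measure. Its divergence then exceeds $\eta_0$.

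*Step 5: The converse.* Suppose that the pair is not strongly compatible. There are an atom $\theta_0$ of mass $q<1$, a point $w\in\mathcal G$, and a point $y\in\mathcal I$ with $qw+(1-q)y=1$. Since $\mathcal G$ is open, $y$ may be taken in the interior of $\mathcal I$. As $1\notin\mathcal G$, the point $1$ lies strictly between $w$ and $y$.

The zero set of $\bar f$ is $\partial f^*(0)$, whose left endpoint lies in $\mathcal S(0)=\{1\}$. Hence $\bar f>0$ on $[0,1)$. It follows that $\eta=q\bar f(w)+(1-q)\bar f(y)$ is positive, and that $\sigma=\bar f'(w)$ differs from any $\tau\in\partial\bar f(y)$.

Let $v=\sigma$ at $\theta_0$ and $v=\tau$ elsewhere, and put $\mathsf L=\max v-v$ and $\beta=-\max v$. Let $u^\circ$ now be the density equal to $w$ at $\theta_0$ and to $y$ elsewhere. By (6) for $\bar f$, the right-hand side of (5) equals $\Psi_1(\beta)-\eta=\mathsf R(u^\circ)$.

If (5) held, there would be feasible densities $u_j$ with $\mathsf R(u_j)\to\mathsf R(u^\circ)$. Since $\mathsf R(u)$ is a nonconstant affine function of $u(\theta_0)$, this gives $u_j(\theta_0)\to w$. By (6), $\gamma(\sigma,u_j(\theta_0))\to0$. Lower semicontinuity then contradicts $w\in\mathcal G$. ∎

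## Appendix E: Proof of Theorem 4

*Part 1.* A minimizing sequence $(u_j)$ for either problem has bounded divergence, so it is uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(Q)$ to a density $u$. In particular, it converges at each atom.

The functionals $\mathsf R$ and $\int_{\mathcal M_0}\bar f(\cdot)\,dQ$ are convex and, by Fatou's lemma, lower semicontinuous in $L^1$. They are therefore weakly lower semicontinuous. Together with Fatou's lemma on the atoms, this gives, along the subsequence, $\mathsf R(u)\le\liminf\mathsf R(u_j)$ and
$$\int_{\mathcal M\setminus\mathcal M_0}f(u)\,dQ+\int_{\mathcal M_0}\bar f(u)\,dQ\le\liminf\mathsf D_f(u_j).$$
Lemma 5, with $\epsilon=0$, turns $u$ into a solution.

*Part 2.* This follows from Remark 1, Lemma 4, and (8).

*Part 3.* By Remark 1 and Lemma 4, it suffices to treat case (A). If the exceptional value lies in $\mathcal G$, move it to the nearest endpoint of its component. By Lemma 1, the result is a function $g\in\mathcal S(v_N)$ whose mass $\mu=\int g\,dQ$ satisfies $|\mu-1|\le\kappa$.

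Let $x\in\mathcal S(v)$ be positive. The function $Kf_J-\gamma(v,\cdot)$ is convex on $(0,\infty)$, so it has a subgradient $\xi$ at $x$. Thus, for all $y>0$,
$$0\le\gamma(v,y)\le K\big(f_J(y)-f_J(x)\big)-\xi(y-x).$$
The right-hand side is differentiable and minimal at $y=x$, so $\xi=K\dot f_J(x)$. Taking $y=tx$, with $t>0$, gives
$$\gamma(v,tx)\le K\big(x(t\log t-t+1)+t-1-\log t\big).$$
This inequality also holds when $x=0\in\mathcal S(v)$. Integrating it with $x=g(\theta)$ and $t=1/\mu$ yields
$$\int\gamma(v_N,g/\mu)\,dQ\le K\frac{(1-\mu)^2}{\mu}\le\frac{K\kappa^2}{1-\kappa}.$$
Since $g/\mu$ is a density, (6) completes the proof. ∎
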